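\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{assump}{Assumption}
\newtheorem{defn}{Definition}

\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bl}{\boldsymbol{\lambda}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\alg}{\textsf{STIMULUS}}

\title{Counting Down to the Refresh: A Short Convergence Proof for \alg{} in Stochastic Multi-Objective Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \alg{} algorithm of Liu et al.\ (2025) applies recursive variance reduction to multi-objective optimization (MOO). Its main guarantee is an $\mathcal{O}(1/T)$ rate to Pareto stationarity for non-convex finite sums, with sample complexity $\mathcal{O}(n+\sqrt{n}\epsilon^{-1})$. The existing proof unrolls the estimation error inside each epoch and then estimates two nested sums over time. In this paper, we give a proof with no unrolling, no epoch-by-epoch argument and no nested time sums. Weighted by the number of iterations left until the next full gradient, the squared error telescopes over the whole run. This makes it a relative error in a single norm, and the theorem follows from one Cauchy--Schwarz inequality and one triangle inequality. The proof also halves the constant and allows larger step sizes. Two examples show that the originally printed statement must be read as its proof reads it: with smoothness imposed on the samples, and with weights that may depend on the run.
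\end{abstract}

\section{Introduction}\label{sec:intro}

{\bf 1) Background of multi-objective learning:}
Training one model for $S$ tasks, with $n$ samples per task, leads to the problem
\begin{align}\label{eq:moo}
\min_{\x\in\mathbb{R}^d}\ \F(\x):=[f_1(\x),\dots,f_S(\x)],
\qquad f_s(\x)=\frac1n\sum_{j=1}^n f_{sj}(\x).
\end{align}
For non-convex objectives, one looks for a point at which some convex combination of the gradients is small. Multi-gradient descent (MGD) does this by stepping against the shortest such combination \citep{fliege2000,desideri2012}. Each of its steps reads all $n$ samples.

\medskip\noindent
{\bf 2) Motivating result: The \alg{} theorem.}
\citet{liu2025} compute exact gradients only once every $q$ iterations, and update them with mini-batches in between. We call the exact computation a \emph{refresh} and the $q$ iterations an \emph{epoch}. Their Theorem~1 says that this method keeps the $\mathcal{O}(1/T)$ rate of MGD with a constant step size $\eta\le 1/(2L)$, even if only one objective is bounded below. That theorem and its sample complexity corollary are the subject of this paper.

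\medskip\noindent
{\bf 3) Related works and motivation:}
The estimator in \alg{} and its one-step variance bound come from SARAH \citep{nguyen2017} and SPIDER \citep{fang2018}. For a single objective, \citet{wang2019} and \citet{nguyen2019} analyze constant step sizes by unrolling the error back to the last refresh, absorbing the resulting double sum into the descent over one epoch, and adding up the epochs. The proof of \citet{liu2025}, the only earlier proof of their theorem that we know, follows this plan. It then estimates a second double sum to pass from the search direction to the true gradients.

Short proofs are known for neighboring algorithms. The exposition of SPIDER by \citet{lodhi2026} relies on steps clipped to the scale of the target accuracy. The analysis of PAGE \citep{li2021page,li2021note} relies on random refreshes, which make the mean-square error contract at every step. In MOO, \citet{zhuo2026} analyze a clipped method under generalized smoothness by a stopping-time argument. Since \alg{} has neither clipping nor random refreshes, we ask:

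\begin{center}
\fbox{\parbox{0.93\linewidth}{\textbf{(Q)}: Can \alg{}, unmodified, be analyzed in one pass over its trajectory, without cutting the run into epochs?}}
\end{center}

\begin{table}[t]
\centering\small
\caption{The two proofs compared, for $q=b=\lceil\sqrt n\rceil$. Here $b$ is the batch size and $\Delta$ is the initial gap of an objective that is bounded below.}
\label{tab}
\begin{tabular}{lll}
\toprule
 & \citet{liu2025} & This paper\\
\midrule
Estimation error & unrolled for every iterate & one telescoping sum\\
Descent & within epochs, then across epochs & summed once\\
Nested sums over time & two & none\\
Step size & $\eta\le 1/(2L)$ & $\eta<2/(3L)$\\
Bound for $\eta\le1/(2L)$ & $16(1+SL^2\eta^2)\Delta/(\eta T)$ & $8(1+SL^2\eta^2)\Delta/(\eta T)$\\
\bottomrule
\end{tabular}
\end{table}

\noindent
{\bf 4) Technical Challenges:}
(1) Between refreshes the mean-square error never decreases, so there is no contraction to exploit. (2) The weights of the objectives are computed from the noisy estimates. Hence the search direction is correlated with the errors, and their inner product does not vanish in expectation.

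\medskip\noindent
{\bf 5) Main Contributions:}
We answer (Q) affirmatively; see Table~\ref{tab}.
\begin{itemize}
\item We multiply the squared error by the time left until the next refresh. This weight drops by one at each step, which replaces the missing contraction. It is a deterministic counterpart of the weight $1/p$ in the analysis of PAGE, where $p$ is the refresh probability. Time-dependent weights on other quantities appear in analyses of SVRG \citep{reddi2016} and of SAG and SAGA \citep{zhu2026}. The summed error bound that results is implicit in \citet{wang2019} and \citet{nguyen2019}; we reach it without bounding the error of any individual iterate.

\item We use that bound as a \emph{relative error} condition in the space of whole trajectories. The classical argument for gradient descent with relative error \citep{polyak1987} then applies once, to the entire run. It is insensitive to correlations and has no auxiliary constant to tune. The same bound also gives the passage to the true gradients.
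\end{itemize}
The complete proof is in Appendix~\ref{app:proof}. It uses no lemma from the works above.

\section{Preliminaries}\label{sec:prelim}

Let $C=\{\bl\in[0,1]^S:\sum_s\lambda^s=1\}$, and write $\bl^\top\nabla\F(\x)=\sum_s\lambda^s\nabla f_s(\x)$.

\begin{defn}[Pareto Stationarity and $\epsilon$-Stationarity]
A point $\x$ is Pareto-stationary if $\bl^\top\nabla\F(\x)=\mathbf{0}$ for some $\bl\in C$. A random point $\x$ is $\epsilon$-stationary if $\E\min_{\bl\in C}\|\bl^\top\nabla\F(\x)\|^2\le\epsilon$.
\end{defn}

\begin{defn}[Sample Complexity]
Given $\x$ and $j$, one oracle call returns $\nabla f_{sj}(\x)$ for all $s\in[S]$. The sample complexity is the number of calls made to produce an $\epsilon$-stationary point.
\end{defn}

\section{The \alg{} Algorithm}\label{sec:alg}

We recall the method of \citet{liu2025}. Fix a starting point $\x_0$, a step size $\eta>0$, an epoch length $q\ge1$ and a batch size $b\ge1$. Iteration $t=0,1,\dots$ first forms, for each $s\in[S]$, the estimate
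\begin{align}\label{eq:est}
\bu_t^s=
\begin{cases}
\nabla f_s(\x_t), & \text{if $q$ divides $t$},\\[3pt]
\bu_{t-1}^s+\dfrac1b\displaystyle\sum_{j\in\mathcal{A}_t}\big(\nabla f_{sj}(\x_t)-\nabla f_{sj}(\x_{t-1})\big), & \text{otherwise}.
\end{cases}
\end{align}
The batch $\mathcal{A}_t$ consists of $b$ indices drawn uniformly from $[n]$, with or without replacement, independently of the past. Then, with any fixed rule for breaking ties, it sets
\begin{align}\label{eq:update}
\bl_t\in\operatorname*{argmin}_{\bl\in C}\Big\|\sum_s\lambda^s\bu_t^s\Big\|^2,
\qquad \bd_t=\sum_s\lambda_t^s\bu_t^s,
\qquad \x_{t+1}=\x_t-\eta\bd_t.
\end{align}

\section{Pareto Stationarity Convergence Analysis}\label{sec:conv}

We work under the standard smoothness condition for recursive estimators.

\begin{assump}[Mean-Square $L$-Smoothness]\label{as:smooth}
The functions $f_{sj}$ are differentiable, and there is $L>0$ such that
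$\frac1n\sum_{j=1}^n\|\nabla f_{sj}(\x)-\nabla f_{sj}(\y)\|^2\le L^2\|\x-\y\|^2$ for all $\x,\y\in\mathbb{R}^d$ and $s\in[S]$.
\end{assump}

This holds if every $f_{sj}$ is $L$-smooth. By Jensen's inequality, it implies that every $f_s$ is $L$-smooth.

\begin{theorem}[\alg{} for Non-convex MOO]\label{thm:main}
Let Assumption~\ref{as:smooth} hold. Suppose that one objective, say $f_1$, is bounded below, and put
\[
\Delta=f_1(\x_0)-\inf f_1,\qquad \theta=L\eta\sqrt{(q-1)/b}.
\]
If $\theta+L\eta/2<1$, then for every $T\ge1$,
\begin{align}\label{eq:main}
\frac1T\sum_{t=0}^{T-1}\E\min_{\bl\in C}\|\bl^\top\nabla\F(\x_t)\|^2
\le\frac1T\sum_{t=0}^{T-1}\E\|\bl_t^\top\nabla\F(\x_t)\|^2
\le\frac{(1+\sqrt S\,\theta)^2}{1-\theta-L\eta/2}\cdot\frac{\Delta}{\eta T}.
\end{align}
In particular, if $q\le b$ and $\eta\le\frac1{2L}$, both averages are at most
$8(1+SL^2\eta^2)\Delta/(\eta T)=\mathcal{O}(1/T)$.
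\end{theorem}

\begin{corollary}[Sample Complexity of \alg{}]\label{cor:main}
In the setting of Theorem~\ref{thm:main}, take $q=b=\lceil\sqrt n\rceil$ and a fixed $\eta\le\frac1{2L}$. Then \alg{} produces an $\epsilon$-stationary point with $\mathcal{O}(n+\sqrt n\,\epsilon^{-1})$ oracle calls. The implied constant depends only on $S$, $\eta$ and $\Delta$.
\end{corollary}

We add three remarks on how these statements relate to the original ones.

{\bf 1)} The last sentence of Theorem~\ref{thm:main} is the bound derived in Appendix~A of \citet{liu2025} for $q=b=\lceil\sqrt n\rceil$, with $8$ in place of $16$. For general $q$ and $b$, their descent estimate needs $\eta\le1/(2L)$ and $L^2\eta^2q/b<1/2$. These conditions imply ours, since $1/\sqrt2+1/4<1$.

{\bf 2)} Their printed statement differs from what their proof establishes in two places. It assumes smoothness only of the averages $f_s$, whereas the proof invokes a lemma of \citet{fang2018} that needs Assumption~\ref{as:smooth}. It also writes $\min_{\bl}\E$, whereas the proof substitutes the random weight $\bl_t$, so $\bl$ must be allowed to depend on the run, as in \eqref{eq:main}. Section~\ref{sec:ex} shows that the claim is false under either literal reading.

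{\bf 3)} For $q\le b$, Theorem~\ref{thm:main} allows every $\eta<2/(3L)$. For $q=1$, the algorithm is MGD and the theorem gives the full classical range $\eta<2/L$.

\section{Examples}\label{sec:ex}

The following examples justify the second remark and play no part in the proof. Both have $d=1$, $x_0=1$, $L=1$, $\eta=1/2$ and $q=b=\sqrt n$. Both work with or without replacement.

\medskip\noindent
{\bf 1) Smoothness of the averages is not enough:}
Let $S=1$, $n=4$ and $f_{1j}(x)=h_jx^2/2$, with $h=(12,12,-10,-10)$. Then $f_1(x)=x^2/2$ is $1$-smooth and bounded below. For even $t$, let $H$ be the mean of $h_j$ over $\mathcal{A}_{t+1}$. The updates give
\[
x_{t+1}=x_t/2,\qquad u^1_{t+1}=(1-H/2)\,x_t,\qquad x_{t+2}=Hx_t/4.
\]
The variable $H$ is independent of $x_t$ and equals $12$ with probability at least $1/6$. Hence $\E|f_1'(x_{2k})|^2\ge(3/2)^k$, and the averages in \eqref{eq:main} diverge.

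\medskip\noindent
{\bf 2) The weights must depend on the run:}
Let $S=2$ and $n=16$. Put $f_{1j}(x)=h_jx^2/2$ and $f_{2j}(x)=f_{1j}(x)+x$, where four of the $h_j$ are $0$ and twelve are $1$. Assumption~\ref{as:smooth} holds, and both objectives are bounded below. We have $f_1'(x)=3x/4$ and $u_t^2=u_t^1+1$, so $d_t=u_t^1$ whenever $u_t^1\ge0$.

Suppose that $\mathcal{A}_1$ and $\mathcal{A}_2$ contain only indices with $h_j=0$. Then $d_0=d_1=d_2=3/4$ and $x_3=-1/8$. If $\mathcal{A}_3$ is of the same kind, then $x_4=-1/2$. If it contains only indices with $h_j=1$, then $d_3=3/8$ and $x_4=-5/16$. Let $p>0$ be the smaller of the probabilities of these two histories.

In both cases $f_1'(x_4)<0<f_2'(x_4)$, so $d_4=0$ and the iterate never moves again. For a deterministic $\bl\in C$, the values of $\bl^\top\nabla\F$ at the two resting points differ by $\frac34\cdot\frac3{16}=\frac9{64}$. Therefore
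\[
\min_{\bl\in C}\E\,|\bl^\top\nabla\F(x_t)|^2\ge\frac p2\Big(\frac9{64}\Big)^2\qquad\text{for all }t\ge4,
\]
although both resting points are Pareto-stationary.

\section{Conclusion}

We gave a short proof of the non-convex rate and sample complexity of \alg{}. A countdown weight shows that, over the whole run, the estimation error is at most $\theta$ times the search direction in norm. After that, the batches and epochs play no further role, and the analysis is that of MGD with a relative error. The strongly convex setting and the momentum and adaptive-batching variants of \citet{liu2025} are separate results, which we have not addressed.

\appendix
\section{Proof of convergence of \alg{}}\label{app:proof}

Write $\be_t^s=\bu_t^s-\nabla f_s(\x_t)$ for the estimation error, and let $\bg_t=\bl_t^\top\nabla\F(\x_t)$. For sequences of random vectors, define
\[
\langle\bv,\bv'\rangle_T=\sum_{t=0}^{T-1}\E\langle\bv_t,\bv'_t\rangle,
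\qquad \|\bv\|_T^2=\langle\bv,\bv\rangle_T.
\]
A run of finite length has finitely many outcomes, so all expectations are finite and this is a Euclidean inner product.

\begin{lem}[Relative Error]\label{lem:rel}
Under Assumption~\ref{as:smooth}, $\|\be^s\|_T\le\theta\|\bd\|_T$ for every $s\in[S]$.
\end{lem}

\begin{proof}[Proof of Lemma~\ref{lem:rel}]
Let $a_t=\E\|\be_t^s\|^2$, and let $w_t=q-(t\bmod q)\ge1$ be the time left until the next refresh. We claim that
\begin{align}\label{eq:count}
w_{t+1}a_{t+1}\le(w_t-1)\,a_t+\theta^2\,\E\|\bd_t\|^2\qquad\text{for all }t\ge0.
\end{align}
If $q$ divides $t+1$, the left side is zero and the claim holds. Otherwise, condition on everything before $\mathcal{A}_{t+1}$ is drawn. This fixes $\be_t^s$, $\bd_t$ and the vectors $\bv_j=\nabla f_{sj}(\x_{t+1})-\nabla f_{sj}(\x_t)$. By \eqref{eq:est},
\[
\be_{t+1}^s=\be_t^s+\bz,\qquad \bz=\frac1b\sum_{j\in\mathcal{A}_{t+1}}\bv_j-\frac1n\sum_{j=1}^n\bv_j.
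\]
As a centered mean of $b$ uniform draws, $\bz$ has conditional mean zero and conditional second moment at most $\frac1{bn}\sum_j\|\bv_j\|^2\le\frac{L^2\eta^2}{b}\|\bd_t\|^2$. (Drawing without replacement only lowers the variance.) Hence
\[
a_{t+1}\le a_t+\frac{L^2\eta^2}{b}\,\E\|\bd_t\|^2,
\]
and multiplying by $w_{t+1}=w_t-1\le q-1$ gives \eqref{eq:count}.

Now sum \eqref{eq:count} over $0\le t<T$. The terms $w_ta_t$ telescope and $a_0=0$, which leaves
$w_Ta_T+\|\be^s\|_T^2\le\theta^2\|\bd\|_T^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By \eqref{eq:update}, the function $\tau\mapsto\|\bd_t+\tau(\bu_t^1-\bd_t)\|^2$ on $[0,1]$ is smallest at $\tau=0$. Its derivative there is nonnegative, so $\langle\bu_t^1,\bd_t\rangle\ge\|\bd_t\|^2$. Since $f_1$ is $L$-smooth and $\nabla f_1(\x_t)=\bu_t^1-\be_t^1$,
\[
\frac{f_1(\x_t)-f_1(\x_{t+1})}{\eta}
\ge\langle\bu_t^1-\be_t^1,\bd_t\rangle-\frac{L\eta}2\|\bd_t\|^2
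\ge\Big(1-\frac{L\eta}2\Big)\|\bd_t\|^2-\langle\be_t^1,\bd_t\rangle.
\]
Summing over $t<T$ and taking expectations gives
\begin{align}\label{eq:desc}
\frac\Delta\eta\ \ge\ \Big(1-\frac{L\eta}2\Big)\|\bd\|_T^2-\langle\be^1,\bd\rangle_T
\ \stackrel{(a)}{\ge}\ \Big(1-\frac{L\eta}2-\theta\Big)\|\bd\|_T^2,
\end{align}
where $(a)$ is the Cauchy--Schwarz inequality together with Lemma~\ref{lem:rel}.

Next, $\bd_t-\bg_t=\sum_s\lambda_t^s\be_t^s$ is a convex combination of the errors. On every outcome, its squared norm is therefore at most $\sum_s\|\be_t^s\|^2$. The triangle inequality and Lemma~\ref{lem:rel} give
\begin{align}\label{eq:true}
\|\bg\|_T\ \le\ \|\bd\|_T+\Big(\sum_s\|\be^s\|_T^2\Big)^{1/2}\ \le\ (1+\sqrt S\,\theta)\,\|\bd\|_T.
\end{align}
Squaring \eqref{eq:true}, inserting \eqref{eq:desc} and dividing by $T$ proves the second inequality in \eqref{eq:main}. The first holds because $\bl_t\in C$.

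Finally, if $q\le b$ and $L\eta\le1/2$, then $\theta\le L\eta$. So $1-\theta-L\eta/2\ge1/4$ and $(1+\sqrt S\,\theta)^2\le2(1+SL^2\eta^2)$, which gives the last assertion.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
Take $T=1+\lfloor(8+2S)\Delta/(\eta\epsilon)\rfloor$. By Theorem~\ref{thm:main}, an iterate whose index is drawn uniformly from $\{0,\dots,T-1\}$, independently of the run, is $\epsilon$-stationary. The number of oracle calls is at most
$n\lceil T/q\rceil+2bT\le n+5\sqrt n\,T=\mathcal{O}(n+\sqrt n\,\epsilon^{-1})$.
\end{proof}

\end{document}
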